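# The Price of Blind Duty Cycle Estimation Under Sensing Errors in Light Primary User Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—With dense, error-free sampling, not knowing the mean off-time of a Primary User (PU) is known to double the observation window needed to estimate the duty cycle $u$. We determine what becomes of this factor of two when sensing is imperfect and traffic is light. We assume exponential off- and on-times, $N$ uniform samples, and known nonzero sensing error probabilities, and we let $u\to0$ with $Nu\to\infty$. At fixed sample correlation, the Cramér-Rao bound has a phase transition at an explicit sampling interval. The ratio of the blind bound to the bound with known mean on-time tends to a constant below 2 for slower sampling, tends to exactly 4 at the threshold, and grows as an explicit multiple of $\log(1/u)$ for faster sampling. In the last case, knowing the mean off-time is worth a factor of order $\log^3(1/u)$, and the blind bound is of order $u^{2-\kappa}\log(1/u)/N$ with an explicit $\kappa\in(1,2)$. We also derive the crossover back to the factor of two. Finally, we prove that the minimum of the blind bound over the sampling interval is asymptotic to $e\,u\log(1/u)/(ND)$, where $D$ is the Kullback-Leibler divergence of the detector.**

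## I. INTRODUCTION

Dynamic spectrum access is most useful on channels that the Primary User (PU) seldom occupies. On such a channel, however, most of the "busy" decisions of a spectrum sensor are false alarms. A secondary user who wants to measure the duty cycle $u$ must separate rare bursts of activity from frequent errors, usually without knowing how long the bursts last.

Estimators for exponential on/off traffic were proposed in [3], and sampling schemes were compared in [4]. For error-free sensing, Cramér-Rao (CR) bounds were derived in [2] with one traffic parameter known and in [1] with none known. Gabran, Pawełczak, Liu and Cabric [1] observed that, under dense sampling, knowing the mean off-time is worth a doubling of the observation window. With sensing errors, [1], [2] analyzed sample averaging, but studied maximum-likelihood (ML) estimation only by simulation. In the examples of [1] the two estimators performed almost equally.

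The noisy samples form a hidden Markov model. For such models, asymptotic normality of ML at fixed parameters is proved in [5], and the Fisher information is expressed through belief states in [6]. These results do not give its behavior as one state becomes rare. The closest statistical work is [7], which gives minimax rates for two-state models with unknown emission laws and allows a rare state. Its lower bounds use weakly dependent chains, for which blocks of three samples are rate-optimal. The entropy rate under rare transitions is studied in [8].

We ask whether the doubling rule of [1] survives sensing errors in light traffic. Our contribution has three parts, all asymptotic as $u\to0$. First, we derive the blind and non-blind CR bounds at fixed sample correlation. They show a phase transition, beyond which both the price of blindness and the loss from sample averaging are unbounded. Second, we find how densely one must sample to recover the factor of two. Third, we find the uniform sampling interval that minimizes the blind bound for a given number of samples. To our knowledge, these are the first sharp light-traffic CR bounds for this model.

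We borrow several ideas. The exponent $\kappa$ is the tail index of Kesten [9], and Appendix B adapts the implicit renewal method of Goldie [10]. Exponents of this type govern the Derrida-Hilhorst singularity of random matrix products [11], [12]. The fluctuations of the time at which a perpetuity becomes large are studied in [13]. The effect in Section IV resembles the omission of brief events from ion channel records [14], with the detection delay of [15] acting as the dead time.

## II. SYSTEM MODEL

We use the model of [1]. The off- and on-times are exponential with rates $\lambda_f$ and $\lambda_n$, and $u=\lambda_f/(\lambda_f+\lambda_n)$. The stationary PU state is sampled $N$ times at interval $T_c$, giving $z_1,\dots,z_N\in\{0,1\}$. Put

$$a=(\lambda_f+\lambda_n)T_c,\quad \gamma=e^{-a},\quad \varepsilon=1-\gamma,\quad p=\varepsilon u,\quad \ell=\log(1/u).$$

Thus $\gamma$ is the correlation of consecutive states, and the transition probabilities are $\Pr_{01}=p$ and $\Pr_{11}=p+\gamma$.

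We observe decisions $\tilde z_n$ with independent errors. The false alarm and mis-detection probabilities are fixed and known, with $P_f,P_m>0$ and $P_f+P_m<1$. The likelihood ratio $L_n$ of sample $n$ equals $L_+=(1-P_m)/P_f$ if $\tilde z_n=1$, and $L_-=P_m/(1-P_f)$ otherwise. We write $E$ for expectation under the model and $E_0$ for expectation when the channel is always idle. Two constants of the detector will appear:

$$\chi=E_0(L-1)^2=\frac{(1-P_f-P_m)^2}{P_f(1-P_f)},\qquad D=E_0[L\log L].$$

For a direction $v=(\alpha,\beta)$, a dot denotes the derivative $\alpha p\,\partial_p+\beta\gamma\,\partial_\gamma$. Let $NJ(v)$ be the Fisher information of $\tilde z_1,\dots,\tilde z_N$ in this direction, so that $J$ is a quadratic form. The directions with $\dot u=u$ give

$$I(\beta)=J(1-\beta\gamma/\varepsilon,\ \beta).$$

Denote the CR bound on $u$ by $V$ when both rates are unknown, by $V_f$ when $\lambda_f$ is known, and by $V_n$ when $\lambda_n$ is known. Since $\log\gamma=-\lambda_fT_c/u=-\lambda_nT_c/(1-u)$,

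$$V=\frac{u^2}{N\min_\beta I(\beta)},\qquad V_f=\frac{u^2}{N I(a)},\qquad V_n=\frac{u^2}{N I\!\left(-\frac{au}{1-u}\right)}. \tag{1}$$

All limits below are taken as $u\to0$ with $Nu\to\infty$, that is, with a growing expected number of busy samples. No other relation between $N$ and $u$ is required. We write $x\sim y$ for $x/y\to1$.

## III. CRAMÉR-RAO BOUNDS AT A FIXED SAMPLE CORRELATION

### A. The Phase Transition

The regime is determined by

$$\rho=E_0(\gamma L)^2=\gamma^2(1+\chi).$$

If $\rho\ge1$, convexity and $E_0[\gamma L]<1$ give a unique $\kappa\in(1,2]$ with

$$E_0(\gamma L)^\kappa=1.$$

Let $\mu>0$ and $\sigma^2>0$ be the mean and variance of $\log(\gamma L)$ under the law with density $(\gamma L)^\kappa$ relative to the idle law. We call the model *lattice* if $\log(\gamma L_+)/\log(\gamma L_-)$ is rational. Finally, define

$$S_k=\sum_{i=1}^k\log(\gamma L_i),\qquad X=\sum_{k\ge1}e^{S_k},\qquad G=E_0\big[(1+X)^\kappa-X^\kappa\big].$$

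The constant $G$ is finite because $E_0X=\gamma/\varepsilon$.

*Theorem 1:* Fix $\gamma\in(0,1)$ and let $u\to0$ with $Nu\to\infty$.

(a) If $\rho<1$, then $V/V_f$ has a finite limit, and

$$NV\to\frac{1-\rho^2}{\chi(1-\gamma^2\rho)},\qquad \frac V{V_n}\to\frac{(1-\gamma^2)(1+\rho)}{1-\gamma^2\rho}\in(1,2).$$

(b) If $\rho=1$, then

$$NV\sim\frac{4\gamma^2\mu}{(1-\gamma^2)^2\,\ell},\qquad \frac V{V_n}\to4,\qquad \frac V{V_f}\sim\frac{4a^2}{3\mu^2}\,\ell^2.$$

(c) If $\rho>1$, then

$$NV\sim\frac{\mu\,\ell\,u^{2-\kappa}}{\sigma^2\,\Psi(\ell)},\qquad \frac V{V_n}\sim\frac{\mu}{\sigma^2}\,\ell,\qquad \frac V{V_f}\sim\frac{a^2}{\mu\sigma^2}\,\ell^3.$$

In the lattice case, $\Psi$ is a positive, continuous, periodic function. Otherwise it is the constant

$$\Psi=\frac{\pi\,G^2}{\mu\sin(\pi(\kappa-1))}\left(\frac{\varepsilon^2}{\gamma}\right)^{\kappa}. \tag{2}$$

*Proof:* See Appendices A–C. □

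### B. Interpretation and Comparison with Averaging

The proof suggests the following picture. For $\rho>1$, the information comes from unusually long bursts, whose likelihood ratio reaches order $1/u$. Their lengths have mean about $\ell/\mu$ and variance about $\sigma^2\ell/\mu^3$. A blind estimator must extrapolate from this narrow range to bursts of ordinary length. The cost is the second moment of the informative lengths divided by their variance, which is $\mu\ell/\sigma^2$. At $\rho=1$ the informative lengths are spread uniformly over $[0,\ell/\mu]$, and the same quotient equals 4.

By [1, Eq. (23)], the unbiased averaging estimator has mean squared error asymptotic to $1/(N\chi)$. Its efficiency relative to $V$ therefore tends to $(1-\rho^2)/(1-\gamma^2\rho)$ if $\rho<1$, and to zero if $\rho\ge1$.

## IV. DENSE SAMPLING AND THE OPTIMAL SAMPLING INTERVAL

A burst needs about $\ell/D$ samples to be recognized, and under dense sampling it lasts about $1/a$ samples on average. The quotient of these two lengths controls the return to the doubling rule.

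*Theorem 2:* Let $u\to0$ with $Nu\to\infty$, $a\ge\ell^{-2}$, and $a\ell/D\to\theta\in[0,\infty)$. Then

$$V\sim\frac{u}{Na}\,e^{\theta}\big(1+(1-\theta)^2\big),$$

$$\frac V{V_n}\to1+(1-\theta)^2,\qquad \frac V{V_f}\to(1+\theta^2)\big(1+(1-\theta)^2\big).$$

*Proof:* See Appendix D. □

At $\theta=0$ both ratios equal 2 and $V\sim2u/(Na)$. This is the light-traffic, long-window form of the error-free bound [1, Eq. (15)].

For a given $N$, dense sampling covers few bursts, while sparse sampling leaves the bursts hidden among false alarms. The next theorem resolves this trade-off.

*Theorem 3:* Let $u\to0$ with $Nu\to\infty$. Then

$$\inf_{T_c>0}V\sim\frac{e\,u\log(1/u)}{ND}.$$

A choice of $T_c$ attains this value asymptotically if and only if $(\lambda_f+\lambda_n)T_c\sim D/\log(1/u)$.

*Proof:* See Appendix E. □

At the optimum $\theta=1$, so $V/V_n\to1$ and $V/V_f\to2$. Knowing the mean on-time then brings no first-order gain. As with the designs in [2], the optimal interval depends on the traffic parameters, so using it requires a preliminary estimate.

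## V. NUMERICAL RESULTS

We evaluate the formulas for $P_f=P_m=0.05$, a detector used in [1]. The values are leading terms only, and the theorems give no convergence rates.

Here $\chi\approx17.05$ and $D\approx2.65$, and the transition occurs at $a=\frac12\log(1+\chi)\approx1.45$. At $a=2$, averaging exceeds the blind bound by about 12%, and the limit of $V/V_n$ is about $1.31$. At $a\approx0.95$ we have $\kappa=1.5$, and at $a\approx0.25$ we have $\kappa=1.1$. Thus one sample per mean on-time already places this detector in case (c).

For $u=10^{-4}$, Theorem 3 gives $a\approx0.29$ and a leading term $NV\approx9.4\times10^{-4}$. The corresponding value for averaging is at least $(1-u)/\chi\approx5.9\times10^{-2}$ at every sampling interval.

## VI. CONCLUSIONS

We derived sharp light-traffic CR bounds on the duty cycle for uniform sampling with known sensing error probabilities. At fixed sample correlation, the price of not knowing the mean on-time is below 2, equal to 4, or logarithmically large, according to whether $\gamma^2(1+\chi)$ is below, at, or above 1. The doubling rule returns through an explicit crossover when the number of samples per on-time exceeds the order of $\log(1/u)$. For a given number of samples, the blind bound is smallest at about $\log(1/u)/D$ samples per mean on-time. These results concern the CR bounds; we have not studied the error of ML in the joint limit.

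## APPENDIX A

Throughout, $u$ is small and $a\ge\ell^{-2}$, so that $\varepsilon\ge\ell^{-2}/2$. Constants $C$ do not depend on $u$, $n$ or $N$. In Appendices B and C they may depend on $\gamma$.

### A. The Prediction Filter

Let $q_n=\Pr(z_n=1\mid\tilde z_1,\dots,\tilde z_{n-1})$. Given the past, $\tilde z_n$ has density $d_n=1+q_n(L_n-1)\in[L_-,L_+]$ relative to the idle law. Bayes' rule gives

$$q_1=u,\qquad q_{n+1}=p+r_{n+1},\qquad r_{n+1}=\gamma L_nq_n/d_n.$$

Hence $Eq_n=u$ and $p\le q_n\le1-\varepsilon/2$. Put $A_n=p\,\partial_pq_n$, $B_n=\gamma\,\partial_\gamma q_n$ and $g_n=\gamma L_n/d_n^2$. Then $A_1=u$, $B_1=u\gamma/\varepsilon$, and

$$A_{n+1}=g_nA_n+p,\qquad B_{n+1}=g_nB_n+r_{n+1}.$$

Let $\xi_n=(A_n+B_n)/(q_n(1-q_n))$ and $X'=\sum_{k\ge1}ke^{S_k}$.

*Lemma 1:* For every $j\ge1$ the following hold.

1. $E[q_n\xi_n^j]\le u(4j/\varepsilon^2)^j$, and hence $E\xi_n^j\le C_j\varepsilon^{-2j-1}$.
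2. $E|A_n/q_n-1|^j\le C_ju^{1/5}$.
3. $E\xi_n^2\le C\ell$ for $n>\lceil\sqrt\ell\rceil$.
4. For fixed $\gamma$, as $u\to0$ and $n\to\infty$, the vector $(q_n,A_n,B_n)/p$ converges in distribution to $(1+X,1+X,X')$ under the idle law.

*Proof:* 1) Put $\hat q=L_nq_n/d_n$, whose conditional mean given the past is $q_n$. Then

$$\xi_{n+1}=w_n\xi_n+\frac1{1-q_{n+1}},\qquad w_n=\frac{g_nq_n(1-q_n)}{q_{n+1}(1-q_{n+1})}=\frac{\gamma\hat q(1-\hat q)}{q_{n+1}(1-q_{n+1})}.$$

Since $q_{n+1}=\gamma\hat q+\varepsilon u$, concavity of $x(1-x)$ gives $w_n\le1$. Also $1-q_{n+1}\ge(1-p)(1-\hat q)$, so

$$q_{n+1}w_n^j\le\frac{\gamma\hat q}{1-p}\le(1-\varepsilon/2)\hat q.$$

By Minkowski's inequality, $m_n=(E[q_n\xi_n^j]/u)^{1/j}$ satisfies $m_{n+1}\le(1-\frac{\varepsilon}{2j})m_n+2/\varepsilon$. As $m_1\le2/\varepsilon$, we get $m_n\le4j/\varepsilon^2$. The second claim follows from $q_n\ge p$.

2) Let $b=E_0\sqrt L<1$. The conditional mean of $\sqrt{g_n}$ given the past is $\sqrt\gamma\,b\le b$. The difference $e_n=q_n-A_n$ satisfies $e_1=0$ and $e_{n+1}=g_ne_n+O(q_n^2)$. Therefore

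$$E|e_{n+1}|^{1/2}\le bE|e_n|^{1/2}+Cu.$$

It follows that $E|e_n/q_n|^{1/2}\le C\sqrt{u/\varepsilon}$. Apply $(E|Y|^j)^2\le E|Y|^{1/2}\,E|Y|^{2j-1/2}$ to $Y=e_n/q_n$, and use part 1.

3) Let $k=\lceil\sqrt\ell\rceil$ and $\Pi=w_{n-k}\cdots w_{n-1}\le1$. Then

$$\xi_n\le\Pi\,\xi_{n-k}+\sum_{i=0}^{k-1}(1-q_{n-i})^{-1}.$$

Each term of the sum has $L^2$ norm at most $2+2\sqrt{2u}/\varepsilon\le3$. Moreover, $\Pi\le2q_{n-k}g_{n-k}\cdots g_{n-1}/(p\varepsilon)$, so $E\Pi^4\le E\sqrt\Pi\le\sqrt2\,b^k/\varepsilon$. By Cauchy-Schwarz and part 1, $\Pi\xi_{n-k}\to0$ in $L^2$.

4) Fix $k$. The scaled vector at time $n-k$ is tight by part 1. The next $k$ samples can be coupled to idle samples with failure probability at most $ku$. On bounded sets, the scaled recursion converges to

$$(x_1,x_2,x_3)\mapsto\big(1+\gamma Lx_1,\ 1+\gamma Lx_2,\ \gamma L(x_1+x_3)\big).$$

After $k$ steps, the initial vector enters with coefficients at most $(1+k)e^{S_k}$, whose mean is $(1+k)\gamma^k$. The other terms are partial sums of $(1+X,1+X,X')$ in reversed time. Now let $k\to\infty$. □

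### B. An Identity for the Fisher Information

Put $c=\varepsilon/\gamma$ and

$$\Lambda=cX=\sum_{k\ge1}\varepsilon\gamma^{k-1}L_1\cdots L_k,\qquad \tau=X'/X.$$

Then $\Lambda$ is the density, relative to the idle law, of the following law $P_1$. The first $\zeta$ states are busy and all later states are idle, where $P_1(\zeta=k)=\varepsilon\gamma^{k-1}$. Under $P_1$, the variable $\tau$ is the posterior mean of $\zeta$. For $0<q<1$, define

$$R=\Lambda-1,\qquad R'=\gamma\,\partial_\gamma R=\Lambda(\tau-1/\varepsilon),\qquad M_q=1+qR,\qquad \|Y\|_q^2=E_0[Y^2/M_q].$$

We have $E_0R=E_0R'=0$ and $M_q\ge q(1-q)(1+\Lambda)$. Using also $M_q\ge q\Lambda$ and $\operatorname{Var}\zeta\le\varepsilon^{-2}$, we get

$$\frac{|R|}{M_q}\le\frac1{q(1-q)},\qquad q\|R\|_q^2\le\frac2{1-q},\qquad q\|R'\|_q^2\le\varepsilon^{-2}. \tag{A.1}$$

For $v=(\alpha,\beta)$, set

$$Z=\alpha R+\beta R'=\Lambda\big(\alpha+\beta(\tau-1/\varepsilon)\big)-\alpha,\qquad \delta_n=\alpha(A_n-q_n)+\beta B_n,$$

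$$\Delta_n=\|q_nZ+\delta_nR\|_{q_n}^2-\|r_nZ+\delta_nR\|_{r_n}^2.$$

Inside these norms, $q_n$, $r_n$ and $\delta_n$ are treated as constants.

*Lemma 2:* We have

$$J(v)=\frac1N\sum_{n=2}^{N+1}E\Delta_n+O\!\left(\frac{|v|^2u}{\varepsilon^5N}\right). \tag{A.2}$$

If $\gamma$ is bounded away from zero, then

$$|\Delta_n|\le\frac{Cp}{1-q_n}\ \sup_{r_n\le q\le q_n}q\Big(\|Z\|_q^2+(\delta_n/q_n)^2\|R\|_q^2\Big). \tag{A.3}$$

*Proof:* Let $H(q,\dot q)=\|\dot qR+\beta qR'\|_q^2=E_0[\dot M_q^2/M_q]$. This is the information in the entire future when no new burst can start.

Write $\Lambda=L_1(\varepsilon+\gamma\tilde\Lambda)$, where a tilde means that the samples are shifted by one. Then $M_q=d\,\tilde M_r$, with $d=1+q(L_1-1)$ and $r=\gamma L_1q/d$. Given $L_1$, the factor $\tilde M_r$ has mean one and its derivative has mean zero. Differentiating the product therefore gives

$$H(q,\dot q)=E_0[\dot d^2/d]+E_0[d\,H(r,\dot r)]. \tag{A.4}$$

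At $(q_n,\dot q_n)$, the first term on the right is the conditional Fisher information of sample $n$. Hence

$$NJ(v)=\sum_{n=1}^NE\big[H(q_n,\dot q_n)-H(r_{n+1},\dot r_{n+1})\big].$$

Since $\dot q_n-\alpha q_n=\dot r_n-\alpha r_n=\delta_n$, we have $\Delta_n=H(q_n,\dot q_n)-H(r_n,\dot r_n)$. Shifting the index leaves two boundary terms. Each is $O(|v|^2u\varepsilon^{-5})$ by (A.1) and Lemma 1(1). This proves (A.2).

Next, differentiation in $q$ gives

$$\Delta_n=\int_{r_n}^{q_n}E_0\left[\frac{2(qZ+\delta_nR)Z}{M_q}-\frac{(qZ+\delta_nR)^2R}{M_q^2}\right]dq. \tag{A.5}$$

The interval has length $p$. Also $r_n\ge\gamma pL_-/L_+$, so $q_n\le Cr_n$. Now (A.3) follows from (A.1) and Cauchy-Schwarz. □

## APPENDIX B

Fix $\gamma$ with $\rho\ge1$. Let $f(y)=y^2/(1+y)$ and

$$F_j(h)=e^{\kappa h}E_0\big[f(e^{-h}X)(\tau-\tau_0)^j\big],\qquad j=0,1,2,$$

where $\tau_0=0$ if $\kappa=2$, and $\tau_0=h/\mu$ if $\kappa<2$.

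*Lemma 3:* Let $h\to\infty$. If $\kappa=2$, then $G=(1+\gamma)/\varepsilon$ and

$$F_j(h)\sim\frac{G}{j+1}(h/\mu)^{j+1}.$$

If $\kappa<2$, then

$$F_0(h)\sim K(h),\qquad F_1(h)=o(\sqrt h),\qquad F_2(h)\sim K(h)\,\sigma^2h/\mu^3.$$

Here $K$ is positive, continuous and periodic in the lattice case. Otherwise $K=\pi G/(\mu\sin(\pi(\kappa-1)))$.

*Proof:* *1) Reduction to a renewal sum.* Let $\varphi(y)=y/(1+y)$. Put $\omega_0=0$ and $\eta_0(y)=E_0[y\varphi(y+yX)]$. For $k\ge1$, put

$$\omega_k(y)=E_0[ye^{S_k}\varphi(yX)],\qquad \eta_k(y)=E_0\big[ye^{S_k}(\varphi(y+yX)-\varphi(yX))\big].$$

As $\varphi$ is increasing and subadditive, $0\le\eta_k(y)\le C\gamma^k\min(y,y^2)$. The relation $X=e^{S_1}(1+\tilde X)$ gives $\omega_k(y)=E_0(\omega_{k-1}+\eta_{k-1})(ye^{S_1})$. By iteration,

$$\omega_k(y)=\sum_{m=1}^kE_0\,\eta_{k-m}(ye^{S_m}).$$

Let $P_\kappa$ and $E_\kappa$ refer to independent steps tilted by $(\gamma L)^\kappa$, and put $\psi_i(x)=e^{-\kappa x}\eta_i(e^x)$. Then

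$$e^{\kappa h}\sum_{k\ge1}(k-\tau_0)^j\omega_k(e^{-h})=\sum_{i\ge0}\sum_{m\ge1}(m+i-\tau_0)^jE_\kappa\psi_i(S_m-h). \tag{B.1}$$

Let $\bar\psi(x)=\min(e^{(1-\kappa)x},e^{(2-\kappa)x})$. Since $E_\kappa e^{(1-\kappa)S_m}=\gamma^m$,

$$\psi_i\le C\gamma^i\bar\psi,\qquad E_\kappa\bar\psi(S_m-h)\le\min(1,e^{(\kappa-1)h}\gamma^m). \tag{B.2}$$

The sum

$$\psi(x)=\sum_i\psi_i(x)=e^{-\kappa x}E_0\big[f(e^x(1+X))-f(e^xX)\big]$$

is positive and continuous.

For $j=0,1$, the left side of (B.1) equals $F_j(h)$. For $j=2$ it exceeds $F_2(h)$ by a variance term. With $y=e^{-h}$, this term is

$$e^{\kappa h}E_0\Big[\frac{y^2}{1+yX}\sum_{1\le m<k}(k-m)^2e^{S_m+S_k}\Big]\le C\sum_{m\ge1}E_\kappa\bar\psi(S_m-h). \tag{B.3}$$

The inequality uses $X\ge e^{S_m}$ and $E_0[e^{S_k}\mid S_m]=\gamma^{k-m}e^{S_m}$.

*2) The case $\kappa=2$.* By dominated convergence, $\psi(-\infty)=E_0[1+2X]=G$. Also $\psi(+\infty)=0$. For $m=\lceil sh\rceil$ with $s\ne1/\mu$, the law of large numbers gives

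$$E_\kappa\psi(S_m-h)\to G\,\mathbf 1\{s<1/\mu\}.$$

By (B.2), replacing $m+i$ by $m$ in (B.1) costs $O(h^j)$, and (B.3) is $O(h)$. Dominated convergence in $s$, again justified by (B.2), proves the claim.

*3) The case $\kappa<2$.* Now $\psi$ and $\bar\psi$ decay exponentially in both directions. We use the renewal theorem for walks with positive drift [16, Ch. XI]. It shows that (B.3) is bounded and that

$$\sum_{m\ge1}E_\kappa\psi(S_m-h)=K(h)+o(1). \tag{B.4}$$

Here $K=\mu^{-1}\int\psi$ in the non-lattice case. For steps with lattice span $s_0$, it is $K(h)=(s_0/\mu)\sum_{k\in\mathbb Z}\psi(ks_0-h)$. By Tonelli's theorem and scaling,

$$\int\psi=G\int_0^\infty\frac{y^{1-\kappa}}{1+y}\,dy=\frac{\pi G}{\sin(\pi(\kappa-1))}.$$

Let $\nu$ be the first time at which $S_m>h-h^{1/8}$. We have $P_\kappa(\nu>m)\le e^{(\kappa-1)h}\gamma^m$, so $E_\kappa\nu^3=O(h^3)$. The overshoot is bounded. Wald's identities, $E_\kappa S_\nu=\mu E_\kappa\nu$ and $E_\kappa(S_\nu-\mu\nu)^2=\sigma^2E_\kappa\nu$, therefore give

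$$E_\kappa(\nu-\tau_0)=O(h^{1/8}),\qquad E_\kappa(\nu-\tau_0)^2\sim\sigma^2h/\mu^3. \tag{B.5}$$

For $m\le\nu$ we have $\bar\psi(S_m-h)\le Ce^{-(2-\kappa)h^{1/8}}$, so these terms contribute $o(1)$ to (B.1).

For $m=\nu+m'$ with $m'\ge1$, condition at time $\nu$ and expand $((\nu-\tau_0)+(m'+i))^j$. The remaining distance is $h'=h-S_\nu=h^{1/8}+O(1)$, and $K(h')=K(h)$. By (B.4) and (B.2), the sum

$$\sum_{i,m'}(m'+i)^{j'}E_\kappa\psi_i(S_{m'}-h')$$

equals $K(h)+o(1)$ for $j'=0$, and is $O(h^{(j'+1)/8})$ for $j'=1,2$. These estimates are uniform in the overshoot. Together with (B.5), they prove the lemma. □

## APPENDIX C

*Proof of Theorem 1:* Write $x_n=q_n/p$. In each case we normalize $\Delta_n$, bound its mean uniformly in $n$, and find that mean asymptotically as $u\to0$ and $n\to\infty$. Then (A.2) gives $J$. Its remainder is negligible in each case because $Nu\to\infty$.

The limiting quadratic forms below are positive definite. Convergence for each fixed coefficient vector therefore gives a relative error $o(1)$ uniformly over directions. This justifies substitution in (1).

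By Lemma 1(4), $x_n$ converges in distribution to $1+X$. Since $Ex_n=1/\varepsilon=E_0(1+X)$, it is uniformly integrable along any sequence with $u\to0$ and $n\to\infty$. So is $x_n(1+\xi_n^2)$, by Cauchy-Schwarz and $E[x_n\xi_n^4]\le C$.

### A. The Case $\rho<1$

Here $E_0e^{2S_k}=\rho^k$, so $X$ and $X'$ are square integrable. Fix $v$. By (A.3), $|\Delta_n|\le Cp^2x_n(1+\xi_n^2)$. Moreover, locally uniformly,

$$H(px,pt)/p^2\to H_0(x,t)=E_0(tR+\beta xR')^2.$$

Put $W=1+X$ and $W'=\alpha W+\beta X'$. Then

$$J(v)/p^2\to E_0\big[H_0(W,W')-H_0(W-1,W'-\alpha)\big].$$

The limit of (A.4) is $H_0(x,t)=\chi t^2+E_0H_0(\gamma Lx,\gamma L(t+\beta x))$. For an independent $L$, the pair $\gamma L(W,W'+\beta W)$ has the law of $(W-1,W'-\alpha)$. Hence $J(v)/p^2\to\chi E_0W'^2$.

When $\alpha=1-\beta\gamma/\varepsilon$, summation by parts gives

$$\varepsilon W'=1+\sum_{k\ge1}(1+\beta k)\gamma^kL_1\cdots L_{k-1}(L_k-1).$$

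The terms are orthogonal, so

$$\frac{I(\beta)}{u^2}\to\chi\Big[1+\frac\chi{1+\chi}\sum_{k\ge1}\rho^k(1+\beta k)^2\Big].$$

The bracket equals $(1-\gamma^2)/(1-\rho)$ at $\beta=0$. The series has minimum $\rho^2/(1-\rho^2)$ over $\beta$, so the bracket has minimum $(1-\gamma^2\rho)/(1-\rho^2)$. Part (a) follows from (1).

### B. The Case $\rho=1$

Lemma 3 applies through the identity

$$q^2\|\Lambda Y\|_q^2=(1-q)E_0[f(e^{-h}X)Y^2],\qquad e^{-h}=\frac{cq}{1-q}. \tag{C.1}$$

For $q\le1-\varepsilon/2$, we have $h=\log(1/q)+O(1)$ and $\|1\|_q\le C$. Values of $q$ bounded away from zero are covered by (A.1).

Fix $(\alpha_0,\beta_0)$ and take $\beta=\beta_0\mu/\ell$ and $\alpha=\alpha_0+\beta/\varepsilon$. Then $Z=\Lambda(\alpha_0+\beta\tau)-\alpha$. For $r_n\le q\le q_n$, Lemma 3 gives $\|R\|_q^2+\|Z\|_q^2\le C\ell$. Hence

$$|\Delta_n|\le Cp^2\ell\,x_n(1+\xi_n^2).$$

For $q/p$ in a compact subset of $(0,\infty)$, Lemma 3 also gives

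$$\|Z\|_q^2=\frac{c^2G\ell}\mu(Q+o(1)),\qquad Q=\alpha_0^2+\alpha_0\beta_0+\beta_0^2/3.$$

By Lemma 1, $\delta_n/q_n\to0$ in probability. Since $E_0[(1+X)^2-X^2]=G$, we obtain

$$J(v)=\frac{c^2p^2G^2\ell}{\mu}(Q+o(1))=\frac{(1-\gamma^2)^2}{\gamma^2\mu}\,u^2\ell\,(Q+o(1)).$$

The constraint $\dot u=u$ reads $\alpha_0=1+O(\beta_0/\ell)$. Under it, the minimum of $Q$ tends to $1/4$. The direction for $V_n$ gives $Q\to1$, and $\beta=a$ gives $Q\sim a^2\ell^2/(3\mu^2)$. This proves part (b).

### C. The Case $\rho>1$

Take $\beta=\beta_0/\sqrt\ell$ and $\alpha=\alpha_0-\beta(\ell/\mu-1/\varepsilon)$. Then $|v|=O(\sqrt\ell)$ and

$$Z=\Lambda\big(\alpha_0+\beta(\tau-\ell/\mu)\big)-\alpha.$$

By Lemma 1, $\delta_n/q_n\to0$ in every $L^j$.

For $r_n\le q\le q_n$, Lemma 3 and (C.1) give

$$q^2(\|R\|_q^2+\|Z\|_q^2)\le Cq^\kappa\big(1+\log^2(q/p)\big).$$

Here we used $h-\ell=-\log(q/p)+O(1)$. For the constant term $-\alpha$, we used $q^{2-\kappa}\ell\le C(1+|\log(q/p)|)$. By (A.3),

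$$|\Delta_n|/p^\kappa\le Cx_n^{\kappa-1}(1+\log^2x_n)\big(1+(\delta_n/q_n)^2\big).$$

Since $\kappa<2$ and $Ex_n=1/\varepsilon$, Hölder's inequality bounds the right side in $L^s$ for some $s>1$.

Put $\Phi(q)=(cq)^\kappa K(-\log(cq))$ for $q>0$. For $q/p$ in a compact subset of $(0,\infty)$, Lemma 3 gives

$$q^2\|Z\|_q^2=\Phi(q)(Q+o(1)),\qquad Q=\alpha_0^2+\beta_0^2\sigma^2/\mu^3.$$

Apply Lemma 1(4). In the lattice case, do so along subsequences on which $\ell$ converges modulo the span. The result is

$$J(v)=u^\kappa\Psi(\ell)(Q+o(1)),\qquad \Psi(\ell)=u^{-\kappa}E_0[\Phi(p+pX)-\Phi(pX)].$$

The function $f(y)/y$ increases and $f(y)/y^2$ decreases. By Lemma 3 and periodicity, $\Phi(q)/q$ is nondecreasing and $\Phi(q)/q^2$ is nonincreasing. The difference defining $\Psi$ therefore lies between one and two times $\Phi(p+pX)/(1+X)$. It follows that $\Psi$ is positive, continuous and periodic. If $K$ is constant, then $\Psi=KG(c\varepsilon)^\kappa$, which is (2).

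The constraint $\dot u=u$ reads $\alpha_0=1+m\beta_0$, with $m\sim\sqrt\ell/\mu$. Under it,

$$\min Q=(1+m^2\mu^3/\sigma^2)^{-1}\sim\frac{\sigma^2}{\mu\ell}.$$

The direction for $V_n$ gives $Q\to1$, and $\beta=a$ gives $Q\sim a^2\ell^2/\mu^2$. This proves part (c). □

## APPENDIX D

*Proof of Theorem 2:* Here $\varepsilon\sim a=O(1/\ell)$. We first show that, under $P_1$,

$$(\varepsilon\log\Lambda,\ \varepsilon\tau)\to(D\mathcal E,\ \mathcal E) \tag{D.1}$$

in distribution, where $\mathcal E$ is a unit exponential variable.

Given $\zeta$, the mean of $e^{(S_k-S_\zeta)/2}$ is at most $(b/\sqrt\gamma)^{|k-\zeta|}$, and $b/\sqrt\gamma\to b<1$. Thus the sum $\sum_{k\ge1}(1+|k-\zeta|)e^{S_k-S_\zeta}$ is tight, because its square root has bounded mean. Its term $k=\zeta$ equals one. Hence $\tau-\zeta$ and $\log\Lambda-S_\zeta-\log c$ are tight. Now $\varepsilon\zeta\to\mathcal E$ in distribution, $S_\zeta/\zeta\to D$ in probability, and $\varepsilon\log c\to0$. This proves (D.1).

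Fix $(\alpha_0,\beta_0)$ and take $v=(\alpha_0,\varepsilon\beta_0)$. Then $Z=\Lambda Y-\alpha_0$, where $Y=\alpha_0+\beta_0(\varepsilon\tau-1)$. By Jensen's inequality, $Y$ has bounded fourth moment under $P_1$. By (A.1) and (A.3),

$$|\Delta_n|\le Cp(1-q_n)^{-2}\big(1+(\delta_n/q_n)^2\big).$$

Since $\Pr(q_n>\sqrt u)\le\sqrt u$, Cauchy-Schwarz and Lemma 1(1) give

$$E\big[|\Delta_n|;\ q_n>\sqrt u\big]=O(pu^{1/5}). \tag{D.2}$$

The remainder in (A.2) and the indices $n\le\lceil\sqrt\ell\rceil$ contribute $o(p)$ to $J$, because eventually $N\ge1/u$. For the other indices, Lemma 1(2) and (3) give $\delta_n/q_n\to0$ in $L^2$.

On $\{q_n\le\sqrt u\}$, the terms of (A.5) that contain $\delta_n$ are bounded by $Cp(|\delta_n/q_n|+|\delta_n/q_n|^2)$. Their mean is therefore $o(p)$. Since $qR=M_q-1$, the remaining integrand is

$$E_0\Big[\frac{qZ^2}{M_q}\Big(1+\frac1{M_q}\Big)\Big]=E_1\Big[Y^2\,\frac{q\Lambda}{M_q}\Big(1+\frac1{M_q}\Big)\Big]+O(\sqrt q), \tag{D.3}$$

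where $E_1$ denotes expectation under $P_1$. The factor multiplying $Y^2$ is bounded. It tends to 1 as $q\Lambda\to\infty$, and to 0 as $q\Lambda\to0$.

Except with probability at most $1/\ell$, we have $[r_n,q_n]\subset[p/C,u\ell]$. On this range, $\varepsilon\log(1/q)\to\theta D$ uniformly. By (D.1), expression (D.3) then tends to $E[(\alpha_0+\beta_0(\mathcal E-1))^2;\ \mathcal E>\theta]$. Therefore

$$J(v)/p\to e^{-\theta}Q,\qquad Q=(\alpha_0+\theta\beta_0)^2+\beta_0^2.$$

The constraint $\dot u=u$ reads $\alpha_0=1-\gamma\beta_0$. Under it, the minimum of $Q$ tends to $1/(1+(1-\theta)^2)$. The directions for $V_n$ and $V_f$ have $\beta_0\to0$ and $\beta_0\to1$, so they give $Q\to1$ and $Q\to1+\theta^2$. Substitution in (1), with $p\sim au$, completes the proof. □

## APPENDIX E

*Proof of Theorem 3:* By passing to subsequences, we may assume that $a\ell/D\to\theta\in[0,\infty]$. For $0<\theta<\infty$, Theorem 2 gives

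$$V\sim\frac{u\ell}{ND}\cdot\frac{e^\theta}\theta\big(1+(1-\theta)^2\big).$$

Both factors that depend on $\theta$ have their unique minimum at $\theta=1$, where their product is $e$. Since $V\ge u^2/(NJ(1,0))$, it remains to show that $J(1,0)=o(u/\ell)$ when $\theta=0$ or $\theta=\infty$.

*1) The case $\theta=0$.* The state sequence can be generated by drawing a fresh Bernoulli($u$) state at time 1, and again at each later time with probability $\varepsilon$. Revealing the times and values of these draws cannot decrease the information. Each draw carries information $u/(1-u)$ about $\log u$. Hence, for every $a>0$,

$$J(1,0)\le2u(1/N+a).$$

The right side is $o(u/\ell)$.

*2) The case $\theta=\infty$ with $\gamma\le L_-^2/(2L_+)$.* Here $g_n\le1/2$, so $A_n\le2u$. The conditional information of sample $n$ is at most $CA_n^2$. Hence $J(1,0)\le Cu^2$.

*3) The case $\theta=\infty$ with $\gamma>L_-^2/(2L_+)$.* Lemmas 1 and 2 apply uniformly with $v=(1,0)$ and $Z=R$, and so does the proof of (D.2). For $q\le\sqrt u$,

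$$q\|R\|_q^2\le2E_1[q\Lambda/M_q]+4q\le2P_1(\Lambda>u^{-1/4})+Cu^{1/4}.$$

Under $P_1$ we have $\Lambda\le L_+^\zeta(1+\Lambda^*)$, where $\Lambda^*$ is the copy of $\Lambda$ built from the idle samples after time $\zeta$. It has mean one. With $c_1=1/(8\log L_+)$, it follows that

$$P_1(\Lambda>u^{-1/4})\le P_1(\zeta>c_1\ell)+2u^{1/8}\le Ce^{-c_1a\ell}+2u^{1/8}.$$

Now (A.2), (A.3), (D.2) and Lemma 1(2) give

$$J(1,0)\le Cua\,e^{-c_1a\ell}+O(u^{9/8}).$$

This is $o(u/\ell)$, because $a\ell\to\infty$. □
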